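# DIMENSION-FREE APPROXIMATION OF STRONG EIKONAL SOLUTIONS BY FLOWS: A SHARP CRITERION AND THE RATE IN DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Strong (shock-free) solutions of the eikonal equation $|\nabla u|=f$ have been proposed as a target space on which flow-based networks escape the curse of dimensionality. We determine when they do. Our networks may evaluate the cost $f$, and their size counts both these evaluations and the bits of their target-dependent parameters. Suppose that $1/2\le f\le2$, that $|\nabla f|\le1$, and that $\nabla f$ has a concave modulus of continuity $\omega$. We prove that uniform approximation on the unit ball of $\mathbb R^d$ is free of the curse if and only if $\int_0^1 dr/\sqrt{r\omega(r)}=\infty$. If the integral diverges, one weight-tied residual network reaches any fixed accuracy on the whole class, with depth independent of $d$ and size linear in $d$. If it converges, some fixed accuracy requires size $e^{\Omega(d)}$ at every depth. For Lipschitz $\nabla f$, we show that the best dimension-free error after $D$ layers of cost evaluations is $e^{-\Theta(D)}$. This gives an exponential separation between depths $D$ and $CD$ for every $D$.

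## 1 INTRODUCTION

A residual network can be read as the Euler scheme of a dynamical system, with depth in the role of time. This viewpoint has produced general density theorems (Li et al., 2022; Ruiz-Balet and Zuazua, 2023). Rates are harder to obtain, because a rate needs a target space, and general function spaces give bounds that deteriorate with the dimension. One would like a target space that arises in applications, on which the benefit of depth can be measured independently of the dimension.

The paper *Rate of approximation by flows: a case study on the eikonal equation*, cited below as [RAF], proposes the space $\Sigma$ of strong solutions of
$$|\nabla u|=f\quad\text{in }\mathbb R^d\setminus\{0\},\qquad u(0)=0. \tag{1}$$
Its networks follow a learned vector field and accumulate the cost $f$ along the way. Thus the architecture contains the coefficient of the equation, and does not have to store all information about $u$ in its weights. The resulting error bound has a dimension-free dependence on the time horizon. However, it also contains the error of approximating the direction field of $u$, which is left unestimated, and it has no matching lower bound.

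Two questions remain. Do the absence of shocks and access to $f$ remove the curse of dimensionality, once the size of the network is counted? If so, what is the best rate in depth?

We answer both, for a model in which arbitrary computations are allowed between evaluations of $f$. The cost is normalized by $1/2\le f\le 2$ and $|\nabla f|\le1$, and errors are uniform on the unit ball. Size counts evaluations of $f$ and parameter bits, and depth counts successive layers of evaluations. Our contributions are the following.

- We give a necessary and sufficient condition, on the modulus of continuity of $\nabla f$, for strong solutions to be free of the curse of dimensionality (Theorem 3.1). It is an Osgood-type condition that prevents rays from branching. It holds for $C^{1,1}$ costs and fails for $C^{1,\beta}$ costs with $\beta<1$.
- For $C^{1,\beta}$ costs, we show that the curse persists even when the three regularity constants in the estimate of [RAF] are bounded independently of $d$.
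- For $C^{1,1}$ costs, we show that the optimal dimension-free rate is geometric in depth (Theorem 3.2). A weight-tied flow on the space of paths attains it, up to the constant in the exponent.

## 2 RELATED WORK

**Approximation rates and the role of depth.** Li et al. (2022) obtain rates in the time horizon in one dimension. Ruiz-Balet and Zuazua (2023) obtain dimension-dependent rates for general targets. Cheng et al. (2026) identify the minimal time needed to approximate a diffeomorphism with a sub-Finsler distance. For ReLU networks, depth separations are known for specially constructed targets (Telgarsky, 2016; Safran, 2026). Our separation concerns a different resource, the number of layers that read the coefficient, and it holds whatever the other layers compute.

**Hamilton–Jacobi equations in high dimension.** Darbon and Osher (2016) treat state-independent Hamiltonians through Hopf formulas. Chow et al. (2017) propose a partly conjectural extension to state-dependent Hamiltonians, which optimizes over characteristics. Lanthaler and Stuart (2023) use characteristics to learn the solution operator in the classical regime. Recent neural solvers handle moderate dimensions, with the scaling in $d$ left open (Bokanowski et al., 2026). We know of no earlier criterion for the curse of dimensionality among shock-free solutions.

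**Sources of the techniques.** Geodesics of metrics rougher than $C^{1,1}$ can branch or fail to minimize (Hartman and Wintner, 1951; Sämann and Steinbauer, 2017). Anderson et al. (2004) use Osgood's theorem to exclude branching. Our integral comes from the classical energy argument for second-order differential inequalities, as in Vázquez (1984).

Our upper bound unrolls gradient descent, as Marwah et al. (2021) do for elliptic equations. It uses an inequality of the type introduced by Polyak (1963), proved by prolonging rays in the spirit of Fathi (2003). The lower bounds build on hidden perturbations (Nemirovski and Yudin, 1983), on revealing one direction per round (Nemirovski, 1994), and on using many independent instances to defeat advice (see Chung et al., 2020). The main new ingredient is a way to hide a perturbation of fixed size in an exact solution of (1) without creating a shock.

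## 3 APPROXIMATION RESULTS

### 3.1 TARGET SPACE

Throughout, $d\ge3$ and $B$ is the closed unit ball of $\mathbb R^d$. As in [RAF], $\Sigma$ consists of the nonnegative Lipschitz functions $u\in C^1(\mathbb R^d\setminus\{0\})$ with $u(0)=0$ whose cost $f_u=|\nabla u|$ is Lipschitz and lies between two positive constants. We extend $f_u$ continuously to the origin.

The estimate in [RAF] involves three constants: the contrast $C_u=\sup f_u/\inf f_u$, the Lipschitz constant of $f_u$, and the Lipschitz constant of $\tilde V_u=-|x|\nabla u/|\nabla u|$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. We set
$$\Sigma^d_\omega=\Big\{u\in\Sigma:\ f_u\in C^1(\mathbb R^d),\ \tfrac12\le f_u\le2,\ |\nabla f_u|\le1,\ |\nabla f_u(x)-\nabla f_u(x')|\le\omega(|x-x'|)\Big\}.$$

We measure errors uniformly on $B$. The normalized $L^1(B)$ norm would be uninformative at fixed accuracy: by concentration of measure, every $2$-Lipschitz function is within $O(d^{-1/2})$ of a constant in that norm.

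### 3.2 HYPOTHESIS SPACE

**Definition 3.1.** A *cost network* of depth $D$ maps an input $x$ and a cost $f$ to a number $N[f](x)=X_D$, where
$$X_0=\Phi_0(x),\qquad X_j=\Phi_j\big(X_{j-1},\,f(Q_{j,1}(X_{j-1})),\dots,f(Q_{j,S_j}(X_{j-1}))\big).$$
The maps $\Phi_j$ and $Q_{j,i}$ are arbitrary, but do not depend on $f$. Each evaluation of $f$ is a *gate*. A *hypothesis space of depth $D$ and size $S$* is a set $\mathcal H$ of at most $2^S$ such networks, each with at most $S$ gates.

The network may therefore be adapted to the target through $S$ bits of parameters, chosen with full knowledge of $u$. Some restriction of this kind is necessary, since otherwise one could take $\Phi_0=u$. See Mao and Xu (2026) on measuring complexity in bits. The best achievable error is
$$E_\omega(d,D,S)=\inf_{\mathcal H}\ \sup_{u\in\Sigma_\omega^d}\ \min_{N\in\mathcal H}\ \sup_{x\in B}|u(x)-N[f_u](x)|.$$

### 3.3 APPROXIMATION RATE RESULTS AND THEIR CONSEQUENCES

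Put
$$I(\omega)=\int_0^1\frac{dr}{\sqrt{r\,\omega(r)}},\qquad S^*(d)=\tfrac13e^{(d-1)/8}.$$

**Theorem 3.1.** *Let $\omega$ be a modulus.*

1. *If $I(\omega)=\infty$, then for every $\varepsilon>0$ there are integers $D$ and $m$, depending only on $\omega$ and $\varepsilon$, such that*
$$E_\omega(d,D,Dm(d+1))\le\varepsilon\quad\text{for all }d.$$
*In each dimension, one weight-tied residual network achieves this for all targets.*
2. *If $I(\omega)<\infty$, then there is $\varepsilon_0>0$, depending only on $\omega$, such that*
$$E_\omega(d,D,S)\ge\varepsilon_0\quad\text{for all }d,\text{ all }D,\text{ and all }S\le S^*(d).$$
3. *If $\omega(r)=Kr^\beta$ with $0<\beta<1$, then part 2 remains true when the targets are also required to satisfy $C_u\le2$ and $\mathrm{Lip}(\tilde V_u)\le L$, for a constant $L$ depending only on $\beta$.*

*Proof idea.* If $I(\omega)=\infty$, a ray is determined by its initial data. The absence of shocks then forces every ray from the source to be minimizing. So the path energy, although it need not be convex, has no spurious critical points. A quantitative form of this fact makes gradient descent succeed.

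For the converse, let $\theta$ be the angle between $x$ and a fixed half-line. The function $|x|\cos((\alpha-\theta)_+)$ solves $|\nabla u|=1$ off that half-line, yet it differs from $|x|$ on a whole cone. Smoothing it changes the cost only in a thinner cone, which is exponentially hard to find. The resulting cost is discontinuous at the source. We repair this by narrowing the cone to a cusp, which the modulus $\omega$ permits when $I(\omega)<\infty$. Full proofs are in Appendices B.1–B.4. □

**Theorem 3.2.** *Let $\omega(r)=Kr$. There are $c,C>0$, depending only on $K$, such that for all $d\ge 3$ and $D,m\ge1$,*
$$E_\omega(d,D,Dm(d+1))\le C\big(e^{-cD}+m^{-1/2}\big), \tag{2}$$
$$E_\omega(d,D,S)\ge c\,e^{-CD}\qquad\text{whenever }S\le S^*(d). \tag{3}$$
*The lower bound already holds for the targets whose cost is $C^\infty$.*

*Proof idea.* For Lipschitz $\nabla f$, the excess energy of a path is bounded by a multiple of the squared norm of the energy gradient. This gives (2). For (3), we place the optimal ray in $D$ nested tubes with geometrically decreasing radii. Each tube has exponentially many possible positions inside the previous one, so a layer can locate only one more tube. See Appendices B.1 and B.5. □

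These theorems have four consequences.

**The threshold.** If $\omega(r)=r\log^p(1/r)$ near zero, with $p\ge0$, the curse is absent for $p\le2$ and present for $p>2$. No modulus gives an intermediate dependence on $d$.

**The space $\Sigma$ suffers from the curse.** By Theorem 3.1(3), this is so even with all three constants of [RAF] bounded. There is no conflict with the estimate in [RAF], since that estimate leaves the size of the vector field family unspecified.

**Width cannot replace depth.** Let $\omega(r)=Kr$ and fix any $D$. By (2) and (3), there is one network of depth at most $C'D$, with at most $e^{C'D}d$ gates, whose worst-case error is smaller than that of every hypothesis space of depth $D$ and size $S^*(d)$. Here $C'$ depends only on $K$.

**The dynamics must read the cost.** In the finite flow method of [RAF], the trajectory is computed without evaluating $f$. That method therefore has depth one in the sense of Definition 3.1, whatever its time horizon. By (3), it needs exponentially many Euler steps or parameter bits to reach a certain fixed accuracy, even for smooth costs.

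## 4 IMPLEMENTATION: A FLOW ON PATHS

We now describe the network that attains the upper bounds.

**Representation of the solution.** The state is $v=(v_1,\dots,v_m)\in(\mathbb R^d)^m$. It represents the polygonal path that starts at $0$ and has velocity $v_i$ on $[(i-1)/m,i/m]$. The $i$-th piece starts at $z_i=m^{-1}\sum_{j<i}v_j$. Initially $v_i=x$ for all $i$.

**Residual block.** Choose $\delta>0$ with $\sqrt d\,\omega(\delta)\le m^{-1/2}$. Let $G_i$ be the forward-difference gradient of $f^2$ at $z_i$, with step $\delta$. One block computes
$$W_i=2f(z_i)^2v_i-\frac1m\sum_{j<i}|v_j|^2G_j,\qquad v_i\leftarrow v_i-\Delta t\Big(W_i-\frac1m\sum_{j}W_j\Big). \tag{4}$$
It uses $m(d+1)$ gates and preserves the endpoint $x$. It is an Euler step of an autonomous flow, and the step $\Delta t$ will not depend on $d$.

**Output.** After $D-1$ identical blocks, a last layer returns the accumulated cost $m^{-1}\sum_if(z_i)|v_i|$.

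## 5 LIMITATIONS AND FUTURE WORK

The lower bounds treat $f$ as a gate and count parameters in bits. They do not cover networks that are given a formula for $f$, or parameters of unlimited precision. They also concern the uniform norm, and leave open $L^1$ approximation at accuracies below $d^{-1/2}$. The constants in the exponents of (2) and (3) do not match, and we have not found the optimal rate in depth for the other moduli with $I(\omega)=\infty$. It is natural to ask whether the same integral governs other strictly convex Hamilton–Jacobi equations.

## REFERENCES

[RAF] *Rate of approximation by flows: a case study on the eikonal equation.* Manuscript.

M. Anderson, A. Katsuda, Y. Kurylev, M. Lassas, M. Taylor. Boundary regularity for the Ricci equation, geometric convergence, and Gel'fand's inverse boundary problem. *Invent. Math.*, 2004.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

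O. Bokanowski, C. Esteve-Yagüe, R. Tsai. Solving Hamilton–Jacobi equations by residual minimization of monotone finite-difference discretizations. arXiv:2601.21764, 2026.

J. Cheng, Q. Li, T. Lin, Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.

Y. T. Chow, J. Darbon, S. Osher, W. Yin. Algorithm for overcoming the curse of dimensionality for state-dependent Hamilton–Jacobi equations. arXiv:1704.02524, 2017.

K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.

J. Darbon, S. Osher. Algorithms for overcoming the curse of dimensionality for certain Hamilton–Jacobi equations arising in control theory and elsewhere. arXiv:1605.01799, 2016.

A. Fathi. Regularity of $C^1$ solutions of the Hamilton–Jacobi equation. *Ann. Fac. Sci. Toulouse*, 2003.

P. Hartman, A. Wintner. On the problems of geodesics in the small. *Amer. J. Math.*, 1951.

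S. Lanthaler, A. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.

Q. Li, T. Lin, Z. Shen. Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.*, 2022.

T. Mao, J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357, 2026.

T. Marwah, Z. Lipton, A. Risteski. Parametric complexity bounds for approximating PDEs with neural networks. arXiv:2103.02138, 2021.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

B. Polyak. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 1963.

D. Ruiz-Balet, E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review*, 2023.

I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

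C. Sämann, R. Steinbauer. On geodesics in low regularity. arXiv:1710.10887, 2017.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

J. L. Vázquez. A strong maximum principle for some quasilinear elliptic equations. *Appl. Math. Optim.*, 1984.

# A PROPERTIES OF THE EIKONAL EQUATION

In both appendices, constants may depend on $\omega$ but never on $d$. Derivatives are measured in operator norm. By concavity, $\omega(r)/r$ is nonincreasing and $\min(r,1)\le C\omega(r)$.

In this appendix, $I(\omega)=\infty$, $u\in\Sigma^d_\omega$, $f=f_u$ and $n=f^2$. Then $1/4\le n\le4$, $|\nabla n|\le4$, and $\nabla n$ has modulus $C\omega$. A path has *length* $\int f(\gamma)|\gamma'|$ and *energy* $\mathcal A(\gamma)=\int n(\gamma)|\gamma'|^2$.

## A.1 STABILITY OF CHARACTERISTICS

A *ray* is a solution of the Euler–Lagrange system of the energy,
$$\gamma'=\frac{p}{n(\gamma)},\qquad p'=\frac{|p|^2\,\nabla n(\gamma)}{2n(\gamma)^2}. \tag{5}$$
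The quantity $|p|^2/n(\gamma)$ is conserved, so rays exist for all time.

**Lemma A.1.** *Let $(\gamma_*,p_*)$ be a ray on $[0,T]$, and let $(\gamma,p)$ be absolutely continuous, with $|p|,|p_*|\le R$. Suppose that their initial values differ by at most $\eta$, and that $(\gamma,p)$ satisfies (5) up to errors of $L^1$ norm at most $\eta$. Then*
$$|\gamma-\gamma_*|+|p-p_*|\le\Theta(\eta)\quad\text{on }[0,T],$$
*where $\Theta$ is nondecreasing, depends only on $\omega,T,R$, and satisfies $\Theta(0+)=0$. If $\omega$ is linear, one can take $\Theta(\eta)=C\eta$.*

*Proof.* Let $X$ and $Y$ be the running maxima of $|\gamma-\gamma_*|$ and $|p-p_*|$. Then
$$X\le2\eta+C\int_0^t(X+Y),\qquad Y\le2\eta+C\int_0^t\big(Y+\omega(X)\big).$$
Gronwall's inequality gives $X\le C\eta+C\int_0^tY$ and $Y\le C\eta+C\int_0^t\omega(X)$. Hence
$$X(t)\le Z(t):=C\eta+C\int_0^t\!\!\int_0^s\omega(X).$$
We have $Z'\ge0$, $Z'(0)=0$ and $Z''\le C\omega(Z)$. Multiplying by $Z'$ and integrating gives $Z'^2\le2CZ\omega(Z)$. Therefore
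$$\int_{Z(0)}^{Z(T)}\frac{dr}{\sqrt{r\omega(r)}}\le C.$$
Since $I(\omega)=\infty$, this bounds $Z(T)$ by a quantity that tends to zero with $\eta$. For linear $\omega$ it gives $Z(T)\le C\eta$. The bound on $Y$ follows. □

In particular, rays are determined by their data and depend continuously on them, in both time directions.

## A.2 VARIATIONAL PROPERTIES OF STRONG SOLUTIONS

**Lemma A.2.** *The value $u(x)$ is the minimal length of a path from $0$ to $x$. Every ray starting at $0$ minimizes length and energy between its endpoints, on every interval $[0,T]$.*

*Proof.* Since $|\nabla u|=f$, every path from $0$ to $x$ has length at least $u(x)$. By Peano's theorem, $z'=-\nabla u(z)/n(z)$ has a maximal solution in $\mathbb R^d\setminus\{0\}$ starting at $x\neq0$. Its speed is bounded, and $u\ge0$ decreases along it at unit rate. So it reaches $0$ at time $u(x)$, and its length is $u(x)$.

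The reversed curve has $f(\gamma)|\gamma'|=1$, so it also minimizes energy. It is therefore a ray, with $p=\nabla u(\gamma)$.

Fix $T>0$. Since $u\ge|x|/2$, the level set $\{u=T\}$ is a nonempty compact $C^1$ hypersurface. Send each of its points $x$ to the initial momentum of the ray that has data $(x,\nabla u(x))$ at time $T$. This ray starts at $0$, and its initial momentum lies on the sphere $|p|=f(0)$.

By Lemma A.1, the map is continuous and injective. Its image is compact, and it is open by invariance of domain. So the image is the whole sphere, and every ray from $0$ with $|p(0)|=f(0)$ minimizes on $[0,T]$. Other nonzero momenta follow by rescaling time, and $p(0)=0$ gives the constant path. □

For paths on $[0,1]$ from $0$ to $x$, it follows that $\min\mathcal A=u(x)^2$. Let $\nabla\mathcal A$ be the gradient with respect to variations $h\in H^1_0$, with the norm $\|h\|=\|h'\|_{L^2}$. We have
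$$\langle\nabla\mathcal A(\gamma),h\rangle=\int_0^1 2n(\gamma)\gamma'\cdot h'+|\gamma'|^2\nabla n(\gamma)\cdot h.$$
Since $\|h\|_\infty\le\|h\|$, this formula shows that $\nabla\mathcal A$ is bounded and has modulus $C\omega$ on bounded sets.

**Proposition A.3.** *Let $\gamma:[0,1]\to\mathbb R^d$ join $0$ to $x$, with $\mathcal A(\gamma)\le6$, and put $g=\nabla\mathcal A(\gamma)$. Then*
$$\mathcal A(\gamma)-u(x)^2\le\Theta_1(\|g\|),$$
*where $\Theta_1$ is nondecreasing, depends only on $\omega$, and satisfies $\Theta_1(0+)=0$. If $\omega$ is linear, one can take $\Theta_1(\eta)=C\eta^2$.*

*Proof.* Integration by parts gives
$$g'=2\big(n(\gamma)\gamma'-p\big),\qquad p(t)=p_0+\frac12\int_0^t|\gamma'|^2\nabla n(\gamma), \tag{6}$$
where $p_0$ is chosen so that $g'$ has mean zero. The energy bound gives $|p|\le C$ and $\|g\|\le C$. Substituting $\gamma'=(p+g'/2)/n(\gamma)$ shows that $(\gamma,p)$ satisfies (5) up to $L^1$ errors $C\|g\|$.

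Let $\gamma_*$ be the ray with initial data $(0,p_0)$. By Lemma A.1,
$$\|\gamma'-\gamma_*'\|_{L^2}\le\vartheta:=C\|g\|+C\Theta(C\|g\|).$$
By Lemma A.2, $\mathcal A(\gamma_*)=u(\gamma_*(1))^2$. Both $\mathcal A$ and $u^2$ are Lipschitz on bounded sets, so $\mathcal A(\gamma)-u(x)^2\le C\vartheta$.

Now let $\omega$ be linear, so that $\vartheta\le C\|g\|$. Prolong $\gamma_*$ to $[0,2]$, and set
$$\tilde\gamma(t)=\gamma_*(t)+(2-t)(x-\gamma_*(1)),\qquad 1\le t\le2.$$
The concatenation of $\gamma$ and $\tilde\gamma$ differs from the critical point $\gamma_*$ by $O(\|g\|)$ in $H^1_0(0,2)$. Hence
$$\mathcal A(\gamma)+\mathcal A(\tilde\gamma)\le\mathcal A(\gamma_*|_{[0,2]})+C\|g\|^2\le u(x)^2+\mathcal A(\tilde\gamma)+C\|g\|^2.$$
The second inequality holds because $\gamma_*$ minimizes on $[0,2]$. Cancelling $\mathcal A(\tilde\gamma)$ finishes the proof. □

# B PROPOSITIONS AND PROOFS

## B.1 PROOF OF THE UPPER BOUNDS

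**One block.** Let $\gamma$ be the path represented by $v$, and suppose that $\mathcal A(\gamma)\le6$. Then $m^{-1}\sum|v_i|^2\le24$, so each piece has Euclidean length at most $Cm^{-1/2}$. Also $|G_i-\nabla n(z_i)|\le C\sqrt d\,\omega(\delta)\le Cm^{-1/2}$. Thus, on the $i$-th interval,
$$\Big|W_i-2n(\gamma(t))v_i+\int_0^t|\gamma'|^2\nabla n(\gamma)\Big|\le C\frac{|v_i|^2}{m}+C\omega(m^{-1/2}).$$
The step function with values $|v_i|^2/m$ has $L^2$ norm at most $24m^{-1/2}$, and subtracting the mean is a contraction in $L^2$. By (6), the block (4) therefore replaces $\gamma$ by $\gamma-\Delta t\,\hat g$, where
$$\|\hat g-g\|\le\epsilon_m:=C\omega(m^{-1/2}),\qquad\|\hat g\|\le C.$$

Let $\Gamma_j$ be the excess energy $\mathcal A-u(x)^2$ after $j$ blocks. For $x\in B$, the initial energy and $u(x)^2$ are both at most $4$. For $\Delta t\le1$, the modulus of $\nabla\mathcal A$ gives
$$\Gamma_{j+1}\le\Gamma_j+\Delta t\Big(-\tfrac12\|g\|^2-\tfrac12\|\hat g\|^2+\tfrac12\epsilon_m^2+C\|\hat g\|\,\omega(\Delta t\|\hat g\|)\Big). \tag{7}$$
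The length of a path lies between $u(x)$ and $\sqrt{\mathcal A}$, and the output differs from the length by at most $24/m$. So, as long as all energies stay at most $6$, the final error is at most
$$\sqrt{\Gamma_{D-1}}+24/m. \tag{8}$$

*Proof of Theorem 3.1(1).* Let $\varepsilon<1$, and choose $\eta\in(0,\varepsilon)$ with $\Theta_1(\eta)<\varepsilon^2$. Take $m\ge24/\varepsilon$ large and $\Delta t$ small, so that the last two terms in the bracket of (7) sum to at most $\eta^2/4$.

If $\Gamma_j\ge\varepsilon^2$, then $\|g\|\ge\eta$ by Proposition A.3, and $\Gamma_{j+1}\le\Gamma_j-\Delta t\,\eta^2/4$. Otherwise $\Gamma_{j+1}\le2\varepsilon^2$. By induction the energy stays at most $6$, and $\Gamma_j\le2\varepsilon^2$ for all $j\ge16/(\Delta t\,\eta^2)$. Then (8) is at most $3\varepsilon$. None of these choices depends on $d$. □

*Proof of (2).* For linear $\omega$, choose $\Delta t$, depending only on $K$, so that the last term in the bracket of (7) is at most $\|\hat g\|^2/2$. Proposition A.3 gives
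$$\Gamma_{j+1}\le(1-c)\Gamma_j+C/m.$$
For $m\ge m_0(K)$, this keeps the energy at most $6$ and yields $\Gamma_j\le4(1-c)^j+C/m$. Now apply (8). For $m<m_0(K)$, the zero network satisfies (2) after enlarging $C$. □

## B.2 A BACKGROUND SOLUTION WITH A CUSP

In Appendices B.2–B.4, we assume $I(\omega)<\infty$. We first choose the shape of the cusp.

**Lemma B.1.** *There is a smooth function $a:(0,\infty)\to(0,\infty)$, with $a'>0$, $a(0+)=0$ and $a(t)=t$ for $t\ge1/2$, such that $k=a'/a$ satisfies*
$$tk\ge c,\qquad|(k^{-1}\partial_t)^jk|\le C_jk,\qquad ak^2\le C,\qquad a'(t)\le Ca'(t')\ \text{ for }t\le t', \tag{9}$$
$$\delta(\alpha):=\sup_{t>0}\frac{\alpha a\,k^2}{\omega(\alpha a)}\longrightarrow0\quad\text{as }\alpha\to0. \tag{10}$$
*If $\omega(r)=Kr^\beta$, then $a$ can be chosen to depend only on $\beta$ and to satisfy $tk\le C$.*

*Proof.* Put $h_0(\ell)=(e^{-\ell}/\omega(e^{-\ell}))^{1/2}$. Then $h_0$ is nonincreasing, $e^{\ell/2}h_0$ is nondecreasing, and $\int_0^\infty h_0=I(\omega)$. In particular, $r/\omega(r)\to0$ as $r\to0$.

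Choose $\ell_j\uparrow\infty$ with $\int_{\ell_j-2}^\infty h_0\le2^{-j}$. The function
$$h_1(\ell)=\sum_{j\ge1}j\,h_0(\ell+\ell_j)$$
is finite and integrable on $[-1,\infty)$. Let $h$, defined on $[0,\infty)$, be its convolution with a smooth probability density supported in $[-1,1]$. Both $h_1$ and $h$ inherit the two monotonicity properties of $h_0$. Consequently $h\asymp h_1$ and $|h^{(j)}|\le C_jh$.

For small $t$, define $a$ by
$$a=e^{-\ell},\qquad t=\int_\ell^\infty h.$$
Then $k=1/h$ and $k^{-1}\partial_t=-\partial_\ell$. The monotonicity of $e^{\ell/2}h$ shows that $tk\ge2$, that $ak^2$ is bounded, and that $a'$ increases with $t$. For $\alpha\le e^{-\ell_j}$, the quotient in (10) equals
$$h_0(\ell+\log(1/\alpha))^2/h(\ell)^2\le C/j^2.$$

Keep this definition on a short interval $(0,t_0]$. Extend it smoothly, with $a'>0$ and with $a=t$ for $t\ge1/2$. This preserves (9). For $t\ge t_0$, the quotient in (10) is at most $C\alpha/\omega(\alpha a(t_0))$, which tends to zero.

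For $\omega(r)=Kr^\beta$, use instead $a=t^{2/(1-\beta)}$ near zero. There $tk$ is constant, (9) holds, and the quotient in (10) is a constant multiple of $\alpha^{1-\beta}$. □

**Coordinates.** Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. For a small parameter $\alpha>0$ and for $t>0$, set
$$\xi=\frac{y}{\alpha a(t)},\qquad s=\alpha ak.$$
By (9), $s\le C\alpha$. We call $\{t>0,\ |\xi|\le16\}$ the *horn*.

For a weight $\varrho(t)$, write $g=\mathcal O(\varrho)$ if
$$|(k^{-1}\partial_t)^i\partial^jg|\le C_{ij}\,\varrho\quad\text{for all }i,j\ge0.$$
Here $\partial_t$ is taken at fixed $\xi$, and $\partial$ differentiates in $\xi$ and, later, in a bounded variable $q$. The constants must be independent of $d$ and $\alpha$. The product and chain rules preserve such bounds with dimension-free constants.

By (9), we have $k=\mathcal O(k)$, $s=\mathcal O(s)$ and $1/(tk)=\mathcal O(1)$. The Cartesian derivatives are
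$$\nabla_y=(k/s)\nabla_\xi,\qquad\partial_t|_y=\partial_t-k\,\xi\cdot\nabla_\xi.$$
Suppose that $u-t=\mathcal O(s^2/k)$ on a part of the horn. There $\nabla_yu=\mathcal O(s)$ and $\partial_t|_yu=1+\mathcal O(s^2)$, so $f_u=1+\mathcal O(s^2)$. In Cartesian coordinates this gives
$$|f_u-1|\le C\alpha^2,\qquad|\nabla f_u|\le C\alpha ak^2,\qquad|\nabla^2f_u|\le Ck^2,\qquad|\nabla^2u|\le Ck. \tag{11}$$

**The background.** Fix a smooth function $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. In the horn, define
$$u_0=|x|+\tfrac12\big(k-\tfrac1t\big)|y|^2\chi(|\xi|/8).$$
Put $u_0=|x|$ elsewhere, and let $f_0=|\nabla u_0|$. The function $u_0$ is smooth off the origin and equals $|x|$ for $t\ge1/2$.

Since $y/t=s\xi/(tk)=\mathcal O(s)$, both $|x|-t$ and $u_0-t$ are $\mathcal O(s^2/k)$ in the horn. For $|\xi|\le8$, we also have
$$\nabla_yu_0=ky+\frac y{|x|}-\frac yt=s\xi+\mathcal O(s^3). \tag{12}$$

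## B.3 HIDING A PERTURBATION WITHOUT A SHOCK

The next proposition changes the solution in a tube, while changing the cost only in a thinner core.

**Proposition B.2.** *For all sufficiently small $\alpha$, independently of $d$, and every $\zeta\in\mathbb R^{d-1}$ with $|\zeta|\le5$, there is $v_\zeta\in C^{1,1}_{\rm loc}(\{t>0\})$ with the following properties.*

1. *It vanishes for $|\xi-\zeta|\ge21/20$. It is smooth, and is $\mathcal O(s^2/k)$, off a hypersurface on which $|\xi-\zeta|=1+O(\alpha^2)$.*
2. *Outside the core $\{|\xi-\zeta|<1/4\}$, we have $|\nabla(u_0+v_\zeta)|=f_0$.*
3. *If $t=1/2$ and $|\xi-\zeta|=1/2$, then $v_\zeta\le-\alpha^2/20$.*

*Proof.* **Step 1: the equation in the horn.** We use a version of the lens transformation of paraxial optics. Put
$$\tau(t)=\int_t^\infty a^{-2},\qquad\kappa=a^2k\tau.$$
The last condition in (9) gives $\tau\le C/(aa')$, so $\kappa\le C$. The functions $a$ and $k$ change by bounded factors on $[t,t+c/k(t)]$, so $\kappa\ge c$. The identity $k^{-1}\kappa'=(2+k'/k^2)\kappa-1$ then shows that $\kappa$ and $1/\kappa$ are $\mathcal O(1)$.

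We seek $u=u_0+\alpha^2V(t,\xi)$ with $|\nabla u|=f_0$. Set
$$q=\tau\nabla_\xi V,\qquad P=\nabla_y(\alpha^2V)=sq/\kappa,\qquad U_t=\partial_t|_yu_0.$$
On the branch $\partial_t|_yu>0$, the equation reads
$$\alpha^2\big(\partial_tV-k\,\xi\cdot\nabla_\xi V\big)=-\frac{2\nabla_yu_0\cdot P+|P|^2}{U_t+\sqrt{U_t^2-2\nabla_yu_0\cdot P-|P|^2}}.$$
For $|\xi|\le8$ and $|q|\le2$, the denominator is $2+\mathcal O(s^2)$. By (12), the right side is $-s\xi\cdot P-|P|^2/2+\mathcal O(s^4)$, and the remainder vanishes at $q=0$. The drift terms cancel, because $s\xi\cdot P=\alpha^2k\,\xi\cdot\nabla_\xi V$. We obtain the exact equation
$$\partial_tV+\frac1{a^2\tau^2}\Big(\frac{|q|^2}2+s^2R(t,\xi,q)\Big)=0,\qquad R=\mathcal O(1),\quad R(t,\xi,0)=0. \tag{13}$$

Let $\sigma=\log\tau$, which runs from $0$ to $\infty$ as $t$ decreases from $1$ to $0$. Since $d\sigma/dt=-1/(a^2\tau)=-k/\kappa$, the characteristics of (13) satisfy
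$$\frac{d\xi}{d\sigma}=-q-s^2\nabla_qR,\qquad\frac{dq}{d\sigma}=q+s^2\nabla_\xi R. \tag{14}$$
Because $R$ vanishes at $q=0$, we can write $\nabla_\xi R=\tilde Rq$ with a matrix $\tilde R=\mathcal O(1)$. Moreover, $ak^2\le C$ gives
$$\int_0^\infty s^2\,d\sigma\le C\alpha^2\int_0^1a^2k^3\,dt\le C\alpha^2\int_0^1a'\,dt=C\alpha^2. \tag{15}$$

**Step 2: the region $t\ge1$.** Let $\theta$ be the angle between $x$ and $(1,\alpha\zeta)$. Define $V$ by
$$u_0+\alpha^2V=|x|\cos(\alpha-\theta).$$
In polar coordinates, the right side has gradient of length $1=f_0$. So $V$ solves (13). By homogeneity, $\tau V=V/t$ is independent of $t$.

From now on, $O(\alpha^2)$ denotes a bound in every $C^j$ norm in the spatial variables or initial data, uniform in time. On $1/20\le|\xi-\zeta|\le2$, the identity
$$\sin^2\theta=\frac{\alpha^2|\xi-\zeta|^2+\alpha^4\big(|\xi|^2|\zeta|^2-(\xi\cdot\zeta)^2\big)}{(1+\alpha^2|\xi|^2)(1+\alpha^2|\zeta|^2)}$$
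gives $\theta/\alpha=|\xi-\zeta|+O(\alpha^2)$. Use the coordinates $\lambda=1-\theta/\alpha$ and $\nu=(\xi-\zeta)/|\xi-\zeta|$. At $t=1$, we have $V=-\frac12\lambda^2(1+O(\alpha^2))$, and hence
$$\xi=\zeta+(1-\lambda)\nu+O(\alpha^2),\qquad q=\lambda\big(\nu+O(\alpha^2)\big). \tag{16}$$

**Step 3: continuation to the source.** Follow the characteristic with data (16) for as long as $\mu:=e^\sigma\lambda$ stays in $[-1/10,9/10]$. We show that these characteristics never cross.

Fix $\sigma_1\ge0$ and write $q=e^{\sigma-\sigma_1}z$ on $[0,\sigma_1]$. Then (14) becomes
$$\frac{d\xi}{d\sigma}=-e^{\sigma-\sigma_1}z-s^2\nabla_qR,\qquad\frac{dz}{d\sigma}=s^2\tilde Rz.$$
With $\mu=e^{\sigma_1}\lambda$, the initial data are
$$\xi(0)=\zeta+(1-e^{-\sigma_1}\mu)\nu+O(\alpha^2),\qquad z(0)=\mu\big(\nu+O(\alpha^2)\big).$$
The coefficient $e^{\sigma-\sigma_1}$ has integral at most $1$. The other terms, and their derivatives of each order in $(\xi,z)$, are bounded by $Cs^2$, which has integral $O(\alpha^2)$ by (15).

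Apply Gronwall's inequality to this system and to its variational equations. The solution stays in $|\xi|\le8$, $|z|\le2$, and
$$\xi(\sigma_1)=\zeta+(1-\mu)\nu+O(\alpha^2),\qquad q(\sigma_1)=\mu\nu+O(\alpha^2). \tag{17}$$
These bounds hold uniformly in $\sigma_1$, with both sides regarded as functions of the point $X=(1-\mu)\nu$ in the annulus $1/10\le|X|\le11/10$.

Since $d-1\ge2$, any two points of this annulus are joined inside it by a path of length at most an absolute constant times their distance. So $X\mapsto\xi(\sigma_1)-\zeta$ differs from the identity by a map whose size and Lipschitz constant are $O(\alpha^2)$. It is therefore an embedding. By the contraction principle, its image contains the annulus with radii $1/9$ and $21/20$.

The method of characteristics now gives a smooth solution $V$ of (13) on
$$0<t\le1,\qquad1/9\le|\xi-\zeta|\le21/20.$$
It joins the solution of Step 2 smoothly, because that formula solves the same Cauchy problem on both sides of $t=1$.

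On the hypersurface $\mu=0$, we have $q\equiv0$ by (14), and then $V=0$ by (13). Integrating the expression (17) for $q=\tau\nabla_\xi V$ from this hypersurface gives
$$\tau V=-\tfrac12\big(1-|\xi-\zeta|\big)^2+O(\alpha^2). \tag{18}$$
Equation (13) can be rewritten as
$$k^{-1}\partial_t(\tau V)=-\kappa^{-1}\big(\tau V+|q|^2/2+s^2R\big).$$
By induction, this bounds all time derivatives as well, so $\tau V=\mathcal O(1)$. Since $\alpha^2/\tau=s^2/(k\kappa)$, we conclude that $\alpha^2V=\mathcal O(s^2/k)$.

**Step 4: truncation.** For $t\ge1$, put $\mu=\lambda$. Replace $V$ by zero outside the hypersurface $\mu=0$. Both $V$ and its gradient vanish there, and zero solves (13). So the truncated function $V^+$ is a $C^{1,1}_{\rm loc}$ solution. Define
$$v_\zeta=\alpha^2\big(1-\chi(8|\xi-\zeta|)\big)V^+,$$
with the value zero for $|\xi-\zeta|\le1/8$. Properties 1 and 2 follow. Since $\tau(1/2)=2$, formula (18) gives $v_\zeta=-\alpha^2/16+O(\alpha^4)$ at the points in property 3. □

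## B.4 PROOF OF THEOREM 3.1(2) AND (3)

A cap $\{w\cdot e\ge1/2\}$ of the unit sphere in $\mathbb R^{d-1}$ has normalized measure at most $e^{-(d-1)/8}$ (Ball, 1997, Lemma 2.2). A maximal separated set therefore provides unit vectors $w_1,\dots,w_M$ with
$$|w_i-w_j|\ge1\quad(i\ne j),\qquad M\ge e^{(d-1)/8}=3S^*(d). \tag{19}$$

**The hard targets.** Put $\zeta_{ij}=4w_i+w_j/2$. For $J\in\{0,1,\dots,M\}^M$, define
$$u_J=u_0+\sum_{i:\,J_i\ne0}v_{\zeta_{iJ_i}},$$
where each summand is extended by zero to $t\le0$. For $t>0$ the summands have disjoint supports, and the $M^2$ possible cores are pairwise disjoint.

The function $u_J$ is $C^{1,1}_{\rm loc}$ off the origin. It equals $|x|$ outside the horn and is within $C\alpha^2t$ of $|x|$ inside, so it is nonnegative. Its cost $f$ equals $f_0$ outside the chosen cores, and $u_J$ is smooth near those cores. Thus $f$ is smooth off the origin, satisfies (11) in the horn, and equals $1$ outside it.

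By (9) and (11), $|f-1|\le C\alpha^2$ and $|\nabla f|\le C\alpha$. With $\rho=\alpha a(t)$, (10) and (11) also give
$$|\nabla f|\le C\delta(\alpha)\,\omega(\rho),\qquad|\nabla^2f|\le C\delta(\alpha)\,\omega(\rho)/\rho.$$
The first bound shows that $f$ is $C^1$ at the origin too.

Now take a segment of length $r$. The points on it with $t>0$ and $\rho\ge r$ form a subsegment, on which $|\nabla^2f|\le C\delta(\alpha)\omega(r)/r$. On the rest, $|\nabla f|\le C\delta(\alpha)\omega(r)$. So $\nabla f$ has modulus $3C\delta(\alpha)\omega$. We can therefore fix $\alpha$, depending only on $\omega$, such that every $u_J$ belongs to $\Sigma^d_\omega$ and has contrast at most $2$.

Suppose that $\omega(r)=Kr^\beta$. Almost everywhere in the horn, (11) and $tk\le C$ give
$$|\nabla\tilde V_{u_J}|\le1+C|x|\,|\nabla^2u_J|\le L(\beta).$$
Outside the horn, $\tilde V_{u_J}=-x$. Hence the targets also meet the requirements of part 3.

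**Counting.** Let $x_i=(1/2,2\alpha w_i)\in B$, so that $\xi=4w_i$ at $x_i$. If $J_i=0$, then $u_J(x_i)=u_0(x_i)$. Otherwise $u_J(x_i)\le u_0(x_i)-\alpha^2/20$. A network with error less than $\varepsilon_0=\alpha^2/40$ thus recovers the set $\{i:J_i\ne0\}$, by thresholding its outputs at $x_1,\dots,x_M$.

Choose the $J_i$ independently, equal to $0$ with probability $1/2$ and to each other value with probability $1/(2M)$. Fix a network with at most $S$ gates, and run it on all the $x_i$.

A gate outside the possible cores returns $f_0$. The value of a gate in the core centered at $\zeta_{ij}$ is determined by the answer to the question "is $J_i=j$?". So the computation is a binary decision tree of depth at most $MS$, and we may assume that no question is repeated.

At most $\binom{MS}{r}$ leaves have $r$ positive answers. Such a leaf fixes $r$ nonzero coordinates of $J$. The probability of reaching it and also returning the correct set is at most $(2M)^{-r}2^{-(M-r)}$. The network therefore succeeds with probability at most
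$$2^{-M}\sum_r\binom{MS}rM^{-r}=2^{-M}(1+1/M)^{MS}\le2^{-M}e^S.$$
For $2^S$ networks and $S\le M/3$, the total is at most $2^{-M}(2e)^S<1$. Hence some $u_J$ has error at least $\varepsilon_0$ for every network in the hypothesis space. □

## B.5 PROOF OF THE LOWER BOUND IN THEOREM 3.2

We first record that small smooth perturbations of a constant cost create no shocks.

**Lemma B.3.** *Let $f$ be smooth and equal to $1$ outside $B$. Suppose that $\epsilon=\|f-1\|_{C^2}$ is smaller than a suitable absolute constant. Then the distance from $0$ in the metric $f^2|dx|^2$ belongs to $\Sigma$ and has cost $f$. Each $x$ is joined to $0$ by exactly one ray $\gamma:[0,1]\to\mathbb R^d$. If $|x|=1$, then $|\gamma'-x|+|\gamma''|\le C\epsilon$.*

*Proof.* Rays solve
$$\gamma''=|\gamma'|^2\nabla\log f-2(\nabla\log f\cdot\gamma')\gamma'.$$
A ray from $0$ with unit initial velocity $\nu$ has $|\gamma'-\nu|\le C\epsilon$ on $[0,2]$. At time $2$ it is outside $B$ and moving away, so it is straight afterwards.

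Its variation $Z$, with $Z(0)=0$ and $Z'(0)=w$, satisfies $|Z''|\le C\epsilon(|Z|+|Z'|)$ on $[0,2]$ and $Z''=0$ afterwards. Hence $|Z(t)-tw|\le C\epsilon t|w|$ for all $t$.

The derivative of the exponential map at $t\nu$ sends $w$ to $Z(t)/t$. It is thus everywhere within $C\epsilon$ of the identity, and the exponential map is a diffeomorphism of $\mathbb R^d$. The metric is complete, so the unique ray to $x$ is minimizing. The distance equals $f(0)|\exp^{-1}x|$, which is smooth off $0$ and therefore solves (1). The last estimate follows from the ray equation. □

**One chain of tubes.** Fix a smooth $\psi\ge0$ supported in $[1/3,2/3]$. Let $\varphi$ solve $-\varphi''=\psi$ with $\varphi(0)=\varphi(1)=0$. Scale $\psi$ so that $\int\psi\ge1$ and $\varphi\ge1$ on $[1/3,2/3]$.

Let $\eta>0$ be small. Choose vectors $e_1,\dots,e_D$ from the set in (19), and a bit $b\in\{0,1\}$. Starting from $F_0=1$, we define costs $F_j$ recursively. Let $y=Y_j(t)$ be the graph of the ray from $0$ to $(1,0)$ for the cost $F_j$, and set
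$$T_j=\big\{\tfrac13\le t\le\tfrac23,\ |y-Y_j(t)|<\eta^j/10\big\},\qquad\chi_j=\chi\big(20\,\eta^{-j}|y-Y_j(t)|\big),$$
$$F_{j+1}=F_j-\eta^{j+1}\psi(t)\,\chi_j\;e_{j+1}\cdot(y-Y_j(t)).$$
We claim that, with absolute constants,
$$\|F_j-1\|_{C^2}\le A\eta,\qquad\|Y_j-Y_{j-1}-\eta^j\varphi\,e_j\|_\infty\le C\eta^{j+1}\qquad(1\le j\le D). \tag{20}$$

Assume this up to index $j$. For small $\eta$, Lemma B.3 shows that the graphs $Y_i$ are well defined for $i\le j$, with $\|Y_i\|_{C^2}\le CA\eta\le1$. For $i<j$, the tube $T_{i+1}$ lies in the inner half of $T_i$, where $\chi_i=1$.

The increment $F_{i+1}-F_i$ vanishes outside $T_i$. Its $C^1$ norm is at most $C\eta^{i+1}$. Its Hessian is at most $C\eta$ everywhere, and at most $C\eta^{i+1}$ on the inner half of $T_i$. These constants do not depend on $A$. At any point, the weaker Hessian bound is needed for at most one increment. Summing gives the first part of (20) for $j+1$, with an absolute $A$.

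The graph of a ray for a cost $F$ satisfies
$$Y''=(1+|Y'|^2)\,(\nabla_yF-Y'\partial_tF)/F.$$
So $Z=Y_{j+1}-Y_j$ vanishes at $0$ and $1$, and
$$\big|Z''-\nabla_y(F_{j+1}-F_j)(t,Y_{j+1})\big|\le C\eta(|Z|+|Z'|)+C\eta^{j+2}.$$
It follows that $\|Z\|_{C^1}\le C\eta^{j+1}$. The new ray therefore stays where $\chi_j=1$, and so
$$|Z''+\eta^{j+1}\psi\,e_{j+1}|\le C\eta^{j+2}.$$
Integrating twice completes the induction.

By (19) and (20), once $e_1,\dots,e_{j-1}$ are fixed, the $M$ possible tubes $T_j$ are pairwise disjoint. The final cost is
$$F=F_D-b\,\eta^{2D+1}\psi\,\chi_D.$$
It satisfies $\|F-1\|_{C^2}\le C\eta$, and it equals $F_j$ outside $T_j$. Testing with the graph of $Y_D$ shows that changing $b$ from $0$ to $1$ lowers the distance to $(1,0)$ by at least $\eta^{2D+1}$.

**Many chains.** Take $M$ independent copies of this construction, with all vectors and bits uniformly random. Rotate the $i$-th copy so that its endpoint is $x_i=(0,w_i)$, and add all the perturbations to the constant $1$.

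For $i\ne i'$ and $t\ge1/3$, the point $tx_{i'}$ is at distance at least $\sqrt3/6>1/4$ from the segment $[0,x_i]$. So the supports are disjoint, and the ray of each copy misses all the other copies.

Fix $\eta$, depending only on $K$, so small that Lemma B.3 applies and the resulting solution $u$ lies in $\Sigma^d_\omega$. By uniqueness of rays, $u(x_i)$ equals the distance in the $i$-th copy alone.

**One tube per layer.** Fix a network of depth $D$ with at most $S$ gates, and run it on $x_1,\dots,x_M$ in parallel. We expose the random data gradually. Before layer $j$, some copies are *broken*, and all their data are exposed. For each other copy, only $e_1,\dots,e_{j-1}$ are exposed. Inductively, this information determines the $MS_j$ gate locations of layer $j$.

Expose $e_j$ in each unbroken copy. If its tube $T_j$ contains one of these locations, declare the copy broken and expose all its data. Since $F=F_j$ outside $T_j$, every gate value of the layer is now determined, and the induction continues. The unexposed data remain independent and uniform.

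Suppose that $N_i$ gate locations lie in the tube $T_0$ of copy $i$. The possible tubes $T_j$ are disjoint, so this copy breaks with conditional probability at most $N_i/M$, independently of the other copies. Moreover,
$$\prod_i(1+N_i/M)\le e^{S_j}.$$
Multiplying over the layers, the final number $Q$ of broken copies satisfies $\mathbb E\,2^Q\le e^S$.

After layer $D$, the exposed data determine the outputs and all the vectors $e_j$. The $M-Q$ remaining bits are still uniform. If the network has error less than $\eta^{2D+1}/2$, then comparing each output with the corresponding distance for $b=0$ recovers every bit. This has probability at most
$$\mathbb E\,2^{Q-M}\le2^{-M}e^S.$$
As in Appendix B.4, the union bound over $2^S$ networks is less than one when $S\le S^*(d)$. Hence $E_\omega(d,D,S)\ge\eta^{2D+1}/2$, which proves (3). □
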